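\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{question}{Question}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\UCBADV}{\textsc{UCB-Advantage}\xspace}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{\mathbb{V}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\allowdisplaybreaks

\title{A Short Proof of Almost Optimal Model-Free Regret\\ via One Clipped Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{zzj20} that the model-free algorithm \UCBADV has regret $\tilde O(\sqrt{H^2SAT})$ over $T$ steps of an episodic Markov Decision Process with $S$ states, $A$ actions and horizon $H$. We give a short, self-contained proof for the same algorithm. One recursion, used with two values of a parameter, shows both that the reference value function is accurate and that the regret is small. All concentration bounds follow from $e^{y-y^2}\le 1+y$. The proof loses nothing in the logarithmic factors or the lower order terms, and it allows the initial states to be chosen adaptively.
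\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent repeatedly acts for $H$ steps in an unknown Markov Decision Process (MDP), and is judged by its regret against an optimal policy. A \emph{model-based} agent estimates the $S^2AH$ transition probabilities. A \emph{model-free} agent, such as $Q$-learning, stores only value estimates and needs $O(SAH)$ memory. \citet{jin18} proved that an optimistic form of $Q$-learning has regret $\tilde O(\sqrt{H^3SAT})$ for large $T$, against a lower bound of $\Omega(\sqrt{H^2SAT})$. \citet{zzj20} removed the remaining factor $\sqrt H$ with \UCBADV, which uses a rough early estimate of the value function, the \emph{reference}, to reduce the variance of later updates.

The idea of this algorithm is simple, but its analysis is long. The original proof uses sixteen auxiliary statements. It runs one recursion, over arbitrary weight sequences, to control the reference, and a second one to control the regret. The second leaves four families of error terms. One of them involves the reference at the end of the run, and another is a sum of martingale differences whose weights depend on the future. Later analyses of related algorithms obtain stronger guarantees, and develop further tools to handle such dependence \citep{li21,zheng25,zhang25}. This leads us to ask:

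\begin{question}\label{q:main}
Does the optimal regret of model-free learning have a short and elementary proof?
\end{question}

We give such a proof, without changing the algorithm.

\subsection{Our Results}

\paragraph{Main Theorem.} \UCBADV, recalled in Section~\ref{sec:alg}, has a confidence parameter $\iota$ and a threshold $N_0$, the number of visits to a state after which its reference value is frozen.

\begin{thm}\label{thm:main}
Let $p\in(0,1)$ and $\iota\ge\log(18SAT^3/p)$, and let $N_0\ge SAH^5\iota$ be an integer. With probability at least $1-p$, \UCBADV satisfies
\[
\Reg(T)=O\Big(\sqrt{H^2SAT\iota}+H^2SN_0\log(2T)\Big).
\]
In particular, take $\iota=\log(18SAT^3/p)$ and, as in \citep{zzj20}, $N_0=\lceil c_4SAH^6\iota\rceil$ for a constant $c_4\ge1$. Then $\Reg(T)\le\tilde O(\sqrt{H^2SAT})$ whenever $T\ge S^3AH^{14}$, where $\tilde O$ hides only powers of $\log(2T/p)$.
\end{thm}

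The second assertion is Theorem~1 of \citep{zzj20}. Three observations shorten its proof.

\begin{enumerate}
\item \emph{One recursion suffices.} We track the amount by which the estimation error $V-V^*$ exceeds an allowance of $\eta$ per remaining step (Lemma~\ref{lem:rec}). With $\eta=1/H$, the recursion shows that the reference is accurate. With $\eta=0$, its slack is the sum of the suboptimality gaps of the chosen actions, which bounds the regret. Neither weight sequences nor the value functions of the executed policies enter the recursion.

\item \emph{Count first, then concentrate.} We exchange the order of summation only in sums of non-negative terms. The weights that depend on the future can then be replaced by their upper bound $1+1/H$ before any probabilistic estimate is made.

\item \emph{The empirical variances need only be bounded from above.} Our confidence intervals are stated directly in terms of the empirical variances that the algorithm computes. We never have to show that these are close to the true variances of the changing value functions.
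\end{enumerate}

\paragraph{Implications.} With the original $N_0$, our second term is $O(S^2AH^8\iota\log(2T))$. Thus Theorem~\ref{thm:main} also implies the explicit bound $O(\sqrt{H^2SAT\iota}+H\sqrt{T\iota}\log T+S^2A^{3/2}H^8\iota T^{1/4})$ of \citep{zzj20}. In addition, it holds when an adaptive adversary picks the initial states, a case that \citet{zzj20} mention and leave unverified.

\subsection{Additional Related Works}

\paragraph{Regret Analysis with a Reference Function.} The closest work is \citep{zzj20}. Besides the algorithm, we keep three of its arguments, all proved again below: optimism from the monotonicity of the reference, the bound on the total variance, and the double counting with factor $1+1/H$, which goes back to \citet{jin18}. We replace its weighted-sum argument, adapted there from \citet{dong19}, and its regret decomposition. \citet{li21} freeze the reference by means of lower confidence bounds. Their algorithm is optimal already for $T\ge SAH^{10}$, a better threshold than ours, and their analysis shows that a reference of constant accuracy is enough. \citet{zhang25} combine this threshold with a low switching cost. Variance-dependent and gap-dependent bounds are given by \citet{zhou23} and \citet{zheng25}.

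\paragraph{Clipping and Concentration.} Discarding small errors in a regret analysis is the clipping idea of \citet{sj19}, applied to model-free algorithms by \citet{xu21} and \citet{zzj21}. We use the convex form $z\mapsto\max\{z-\eta,0\}$, which passes through averages. Writing regret as a sum of gaps is standard in that literature; see also \citep{yang21}. Absorbing a deviation into a factor $1+O(1/H)$ per step is a device used by \citet{azar17}. Our Lemma~\ref{lem:conc} is of a known type. The scalar inequality behind it appears in \citep{cms07}, and martingale bounds with empirical second moments are derived in this manner in \citep{fan15,win17,howard21}. Our contribution is the arrangement of these tools into a short proof.

\section{Preliminaries}

The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and horizon $H$. We call $x=(s,a,h)\in\mathcal S\times\mathcal A\times[H]$ a \emph{triple}. Taking action $a$ in state $s$ at step $h$ gives a deterministic reward $r(x)\in[0,1]$ and a next state drawn from $P_x$. For a function $g$ on $\mathcal S$, $P_xg$ is its mean under $P_x$. Let $V_h^\pi(s)$ be the expected reward that a policy $\pi$ collects in steps $h,\dots,H$ starting from $s$. The optimal values lie in $[0,H]$ and satisfy
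\[
Q_h^*(s,a)=r(x)+P_xV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0.
\]
The \emph{gap} and the \emph{variance} of $x$ are
\[
\Delta(x)=V_h^*(s)-Q_h^*(s,a),\qquad \sigma^2(x)=P_x\big(V^*_{h+1}-P_xV^*_{h+1}\big)^2 .
\]
The agent plays $K$ episodes, and $T=KH$. In episode $k$ it receives a state $s_1^k$, which may depend on the entire past, follows a policy $\pi_k$, and visits the triples $x_h^k=(s_h^k,a_h^k,h)$. Its regret is
\[
\Reg(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]
We write $z_+=\max\{z,0\}$, and $y\lesssim z$ if $y\le Cz$ for a constant $C$ that depends only on the constants $c_1,c_2,c_3$ below.

\section{The \UCBADV Algorithm}\label{sec:alg}

This section restates the algorithm of \citep{zzj20}. It maintains estimates $Q_h$ and $V_h$ and a reference $R_h$ (denoted $V_h^{\mathrm{ref}}$ there). A superscript $k$ refers to the value at the start of episode $k$.

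\paragraph{Stages.} The visits to each triple are grouped into consecutive \emph{stages} of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. Consider a completed stage of $x=(s,a,h)$. Let $J$ be the set of episodes of its visits, and let $I\supseteq J$ be the set of episodes of all visits to $x$ up to its end. Put $m=|J|$ and $n=|I|$. For a sequence $g=(g^l)_l$ of functions on $\mathcal S$, define
\[
\hP_Ig=\frac1n\sum_{l\in I}g^l(s_{h+1}^l),\qquad
P_Ig=\frac1n\sum_{l\in I}P_xg^l,\qquad
\hV_Ig=\hP_Ig^2-(\hP_Ig)^2=\min_{c\in\mathbb R}\hP_I(g-c)^2,
\]
and define $\hP_J$, $P_J$, $\hV_J$ in the same way. \emph{A function to which these operators or $P_x$ are applied always belongs to step $h+1$, and we omit that subscript.} For example, $\hP_JV=\frac1m\sum_{l\in J}V^l_{h+1}(s^l_{h+1})$.

\paragraph{The Two Update Rules.} Fix constants $c_1,c_2\ge2$ and $c_3\ge3$; the original proof takes $(2,2,5)$. At the end of the stage, the algorithm computes the bonuses
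\begin{align}
\bar b&=2H\sqrt{\iota/m},\nonumber\\
b&=c_1\sqrt{\frac{\iota\,\hV_IR}{n}}+c_2\sqrt{\frac{\iota\,\hV_J(V-R)}{m}}
+c_3H\Big(\frac\iota n+\frac\iota m+\Big(\frac\iota n\Big)^{3/4}+\Big(\frac\iota m\Big)^{3/4}\Big),\label{eq:bonus}
\end{align}
and keeps the smallest of a standard estimate, a reference-advantage estimate, and the old value:
\begin{equation}\label{eq:update}
Q_h(s,a)\leftarrow\min\Big\{r(x)+\hP_JV+\bar b,\ \ r(x)+\hP_IR+\hP_J(V-R)+b,\ \ Q_h(s,a)\Big\}.
\end{equation}

\paragraph{Description of the Algorithm.} Algorithm~\ref{alg:main} gives the whole procedure, with ties broken by a fixed rule. The empirical averages are kept as running sums, so the memory is $O(SAH)$. The original paper writes $\iota=\log(2/p)$ and divides $p$ by a polynomial in $H$ and $T$ during the proof. Our choice of $\iota$ makes this substitution explicit.

\begin{algorithm}[ht]
\caption{\UCBADV \citep{zzj20}}\label{alg:main}
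\begin{algorithmic}
\STATE Start from $Q_h\equiv V_h\equiv H-h+1$ and $R_h\equiv H$ for $h\in[H]$, and $V_{H+1}\equiv R_{H+1}\equiv0$.
\FOR{each episode $k=1,\dots,K$ and each step $h=1,\dots,H$}
\STATE In the current state $s$, play $a\in\arg\max_{a'}Q_h(s,a')$ and observe the next state.
\STATE If this visit completes a stage of $(s,a,h)$, apply \eqref{eq:update} and set $V_h(s)\leftarrow\max_{a'}Q_h(s,a')$.
\STATE If this is the $N_0$-th visit to $s$ at step $h$, set $R_h(s)\leftarrow V_h(s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Analysis (Proof of Theorem~\ref{thm:main})}

To have bounded random variables on every run, we analyze the process in which $V_h(s)$ is set to $(\max_aQ_h(s,a))_+$. On the event $\mathcal E$ below, Proposition~\ref{prop:opt} gives $Q\ge Q^*\ge0$ at all times. So on $\mathcal E$ this process coincides with Algorithm~\ref{alg:main} driven by the same randomness, and it suffices to bound its regret there. By construction,
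\begin{equation}\label{eq:mono}
0\le V_h^k\le R_h^k\le H,\qquad\text{and $Q_h^k$, $V_h^k$, $R_h^k$ are non-increasing in $k$.}
\end{equation}

Let $u_h^k(s)=1$ if $s$ has been visited fewer than $N_0$ times at step $h$ before episode $k$, and $u_h^k(s)=0$ otherwise; set $u_{H+1}^k=0$. The number of transitions from $x=(s,a,h)$ into a state whose reference is not yet frozen is
\begin{equation}\label{eq:U}
U(x)=\sum_{k:\,x_h^k=x}u_{h+1}^k(s_{h+1}^k),\qquad\text{and}\qquad\sum_xU(x)\le SHN_0,
\end{equation}
since each state is counted at most $N_0$ times at each step. For $\eta\in\{0,1/H\}$, the \emph{clipped error} and its total at step $h$ are
\[
f_h^k=\big(V_h^k-V_h^*-(H+1-h)\eta\big)_+,\qquad F_h=\sum_{k=1}^Kf_h^k(s_h^k).
\]
Note that $F_{H+1}=0$. The next lemma lists every probabilistic fact that we need. Each is an instance of one concentration lemma, as we check in Appendix~\ref{app:event}.

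\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-p$ on which the following hold. For every completed stage of every triple $x$,
\begin{gather}
|(\hP_J-P_J)V|\le\bar b,\qquad |(\hP_I-P_I)R|+|(\hP_J-P_J)(V-R)|\le b,\tag{E1}\label{E1}\\
\hP_I(V^*-P_xV^*)^2\le2\sigma^2(x)+\frac{4H^2\iota}{n},\qquad P_Iu\le\frac{2U(x)+4\iota}{n}.\tag{E2}\label{E2}
\end{gather}
For every $h\in[H]$ and both values of $\eta$,
\begin{equation}
\sum_kP_{x_h^k}f_{h+1}^k\le\Big(1+\frac1{2H}\Big)F_{h+1}+2H^2\iota.\tag{E3}\label{E3}
\end{equation}
Finally,
\begin{equation}
\Reg(T)\le2\sum_{k,h}\Delta(x_h^k)+4H^2\iota,\qquad\sum_{k,h}\sigma^2(x_h^k)\le4HT+4H^3\iota.\tag{E4}\label{E4}
\end{equation}
\end{lemma}

From now on we assume $\mathcal E$, and the argument is deterministic.

The \emph{drift} of a completed stage is $d=P_IR-P_JR$. It is non-negative, because $R$ is non-increasing and $J$ consists of the last elements of $I$. When we discuss a visit $(k,h)$, the symbols $I,J,n,m,\bar b,b,d$ refer to the last stage of $x_h^k$ completed before episode $k$, and the \emph{local error} of the visit is
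\[
\eps_h^k=\min\{2\bar b,\ 2b+d\}.
\]
If the visit lies in the first stage, we set $\eps_h^k=H$ and $P_J=0$.

\begin{proposition}\label{prop:opt}
For all $k$ and $h$, we have $Q_h^k\ge Q_h^*$, $V_h^k\ge V_h^*$, and
\begin{equation}\label{eq:onestep}
V_h^k(s_h^k)-Q_h^*(s_h^k,a_h^k)\le P_J(V-V^*)+\eps_h^k .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{E1}, the two new estimates in \eqref{eq:update} exceed
\[
r(x)+P_JV=Q_h^*(s,a)+P_J(V-V^*)
\]
by amounts that lie in $[0,2\bar b]$ and $[d,2b+d]$, respectively. If $V\ge V^*$ in all episodes so far, both estimates are therefore at least $Q^*_h(s,a)$. The first two claims hold for $k=1$, and so follow by induction. Since actions are greedy, $V_h^k(s_h^k)=Q_h^k(s_h^k,a_h^k)$. This is at most each of the two estimates from the last completed stage, which gives \eqref{eq:onestep}. In the first stage \eqref{eq:onestep} is trivial.
\end{proof}

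We also record how $n$ and $m$ compare with the number of visits. If $(k,h)$ is the $t$-th visit to its triple and $t>H$, then
\begin{equation}\label{eq:count}
1/n\le3/t\qquad\text{and}\qquad1/m\le5H/t.
\end{equation}
Indeed, $e_{j+1}-e_j=\lfloor e_j/H\rfloor\ge e_j/(2H)$, and summing over the stages before $J$ gives $n-m\le2Hm$. The current stage has length at most $2m$, so $t\le n+2m\le\min\{3n,5Hm\}$.

\subsection{The Clipped Recursion}

The following lemma turns bounds on the local errors into the two global bounds that we need.

\begin{lemma}\label{lem:rec}
For $\eta\in\{0,1/H\}$, let $\Lambda_\eta=4H^3\iota+\sum_{k,h}(\eps_h^k-\eta)_+$. Then $F_h\le8\Lambda_\eta$ for every $h$. Moreover, $\sum_{k,h}\Delta(x_h^k)\le17\Lambda_0$.
\end{lemma}

\begin{proof}
Let $G_h=\sum_k\big(V_h^k(s_h^k)-Q_h^*(s_h^k,a_h^k)-(H+1-h)\eta\big)_+$, so that $G_h\ge F_h$. Since $V_{h+1}^l-V_{h+1}^*\le f^l_{h+1}+(H-h)\eta$, inequality \eqref{eq:onestep} bounds the $k$-th term of $G_h$ by $P_Jf+(\eps_h^k-\eta)_+$.

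Sum over $k$. If the visit $(l,h)$ lies in the $j$-th stage of its triple, the non-negative number $P_{x_h^l}f_{h+1}^l$ is used only by the visits of stage $j+1$, each time with weight $1/e_j$. Its total weight is thus at most $e_{j+1}/e_j\le1+1/H$. By \eqref{E3} and $(1+\frac1H)(1+\frac1{2H})\le1+\frac2H$,
\begin{equation}\label{eq:rec}
F_h\le G_h\le\Big(1+\frac2H\Big)F_{h+1}+4H^2\iota+\sum_k(\eps_h^k-\eta)_+ .
\end{equation}
Unrolling from $F_{H+1}=0$ gives $F_h\le(1+2/H)^H\Lambda_\eta\le8\Lambda_\eta$.

For $\eta=0$, Proposition~\ref{prop:opt} lets us drop the positive parts, so $G_h-F_h=\sum_k\Delta(x_h^k)$. Summing \eqref{eq:rec} over $h$ gives $\sum_h(G_h-F_h)\le\frac2H\sum_hF_h+\Lambda_0\le17\Lambda_0$.
\end{proof}

\subsection{Learning the Reference Value Function}

We first take $\eta=1/H$ and use only the standard estimate. The local errors of a triple eventually fall below $\eta$, so the sum in $\Lambda_\eta$ stops growing.

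\begin{lemma}\label{lem:ref}
For all $k$ and $h$, we have $0\le R_h^k-V_h^*\le681+Hu_h^k$.
\end{lemma}

\begin{proof}
Let $\eta=1/H$ and $\alpha=9\sqrt{H^3\iota}$. The local error of the $t$-th visit to a triple is at most $\alpha/\sqrt t$. This is clear for $t\le H$, and follows from $\eps_h^k\le2\bar b$ and \eqref{eq:count} for $t>H$. Since
\[
\sum_{t\ge1}\Big(\frac\alpha{\sqrt t}-\eta\Big)_+\le\int_0^{\alpha^2/\eta^2}\Big(\frac\alpha{\sqrt t}-\eta\Big)\,\mathrm dt=\frac{\alpha^2}\eta=81H^4\iota
\]
and there are $SAH$ triples, $\Lambda_\eta\le85SAH^5\iota\le85N_0$. Lemma~\ref{lem:rec} gives $F_h\le680N_0$.

Suppose that $h\le H$ and $u_h^k(s)=0$. In each of the first $N_0$ episodes $l$ with $s_h^l=s$, monotonicity gives $V_h^l(s)\ge R_h^k(s)$, and hence $f_h^l(s)\ge R_h^k(s)-V_h^*(s)-1$. Therefore $N_0\big(R_h^k(s)-V_h^*(s)-1\big)\le F_h\le680N_0$. The remaining claims follow from $V^*\le V\le R\le H$ and $R_{H+1}=0$.
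\end{proof}

\subsection{Regret Analysis with Reference-Advantage Decomposition}

We now take $\eta=0$ and use the reference-advantage estimate. An accurate reference improves the bound on each local error as follows.

\begin{lemma}\label{lem:local}
If $(k,h)$ is the $t$-th visit to the triple $x$, then
\[
\eps_h^k\lesssim\sqrt{\frac{(\sigma^2(x)+H)\iota}{t}}+\frac{H^3\iota+HU(x)}{t}.
\]
\end{lemma}

\begin{proof}
For $t\le H$ we have $\eps_h^k=H\le H^3\iota/t$. Let $t>H$, and write $U=U(x)$ and $\sigma^2=\sigma^2(x)$. We bound $d$ and $b$.

Let $l^*=\max I$. A frozen reference value never changes, so $R_{h+1}^l-R_{h+1}^{l^*}\le Hu_{h+1}^l$ for $l\in I$. By \eqref{eq:mono} and \eqref{E2},
\[
d\le P_IR-P_xR^{l^*}\le HP_Iu\lesssim H(U+\iota)/n.
\]
Lemma~\ref{lem:ref} gives $(R-V^*)^2\lesssim1+H^2u$, and $V^*\le V\le R$ gives $(V-R)^2\le(R-V^*)^2$. Using the definition of $U$ and \eqref{E2}, we obtain
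\begin{align*}
\hV_J(V-R)&\le\hP_J(R-V^*)^2\lesssim1+H^2U/m,\\
\hV_IR\le\hP_I(R-P_xV^*)^2&\le2\hP_I(V^*-P_xV^*)^2+2\hP_I(R-V^*)^2\lesssim\sigma^2+1+H^2(U+\iota)/n.
\end{align*}
Insert these bounds into \eqref{eq:bonus}. We have $m\le n$, and the AM--GM inequality gives $H\sqrt{U\iota}\le U+H^2\iota$ and $H(\iota/m)^{3/4}\le\sqrt{\iota/m}+H^2\iota/m$. Hence
\[
\eps_h^k\le2b+d\lesssim\sqrt{\frac{\sigma^2\iota}{n}}+\sqrt{\frac\iota m}+\frac{H^2\iota+U}{m}+\frac{HU}{n},
\]
and \eqref{eq:count} completes the proof.
\end{proof}

It remains to add up the local errors. Let $N(x)$ be the total number of visits to $x$, so that $\sum_xN(x)=T$. Summing Lemma~\ref{lem:local} over $t\le N(x)$ and over $x$, and using \eqref{eq:U}, gives
\[
\Lambda_0\lesssim\sum_x\sqrt{N(x)\big(\sigma^2(x)+H\big)\iota}+\big(SAH^4\iota+H^2SN_0\big)\log(2T).
\]
By the Cauchy--Schwarz inequality and \eqref{E4}, the sum over $x$ is at most
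\[
\sqrt{SAH\iota\Big(\sum_{k,h}\sigma^2(x_h^k)+HT\Big)}\lesssim\sqrt{H^2SAT\iota}+\sqrt{SA}\,H^2\iota .
\]
Since $N_0\ge SAH^5\iota$, we conclude from \eqref{E4} and Lemma~\ref{lem:rec} that
\[
\Reg(T)\le34\Lambda_0+4H^2\iota\lesssim\sqrt{H^2SAT\iota}+H^2SN_0\log(2T).
\]
For the second assertion of Theorem~\ref{thm:main}, the last term is $O(S^2AH^8\iota\log(2T))$. If $T\ge S^3AH^{14}$, then $S^2AH^8\le\sqrt{H^2SAT}$ and $\iota=O(\log(2T/p))$. This proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{azar17}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Cesa-Bianchi et~al.(2007)]{cms07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Dong et~al.(2019)]{dong19}
K.~Dong, Y.~Wang, X.~Chen, and L.~Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

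\bibitem[Fan et~al.(2015)]{fan15}
X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20, 2015. arXiv:1311.6273.

\bibitem[Howard et~al.(2021)]{howard21}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Jin et~al.(2018)]{jin18}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan. Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.

\bibitem[Li et~al.(2021)]{li21}
G.~Li, L.~Shi, Y.~Chen, and Y.~Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.

\bibitem[Simchowitz and Jamieson(2019)]{sj19}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019. arXiv:1905.03814.

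\bibitem[Wintenberger(2017)]{win17}
O.~Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017. arXiv:1404.1356.

\bibitem[Xu et~al.(2021)]{xu21}
H.~Xu, T.~Ma, and S.~S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. In \emph{COLT}, 2021.

\bibitem[Yang et~al.(2021)]{yang21}
K.~Yang, L.~F. Yang, and S.~S. Du. Q-learning with logarithmic regret. In \emph{AISTATS}, 2021.

\bibitem[Zhang et~al.(2025)]{zhang25}
H.~Zhang, Z.~Zheng, and L.~Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. In \emph{NeurIPS}, 2025. arXiv:2506.04626.

\bibitem[Zhang et~al.(2020)]{zzj20}
Z.~Zhang, Y.~Zhou, and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In \emph{NeurIPS}, 2020. arXiv:2004.10019.

\bibitem[Zhang et~al.(2021)]{zzj21}
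Z.~Zhang, Y.~Zhou, and X.~Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In \emph{ICML}, 2021. arXiv:2006.03864.

\bibitem[Zheng et~al.(2025)]{zheng25}
Z.~Zheng, H.~Zhang, and L.~Xue. Gap-dependent bounds for Q-learning using reference-advantage decomposition. In \emph{ICLR}, 2025. arXiv:2410.07574.

\bibitem[Zhou et~al.(2023)]{zhou23}
R.~Zhou, Z.~Zhang, and S.~S. Du. Sharp variance-dependent bounds in reinforcement learning: best of both worlds in stochastic and deterministic environments. In \emph{ICML}, 2023. arXiv:2301.13446.

\end{thebibliography}

\appendix

\section{A Basic Lemma}\label{app:basic}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_n\in[0,B]$ be adapted to a filtration $(\mathcal G_i)$, and let $\iota\ge1$. Put $\mu_i=\E[Y_i\mid\mathcal G_{i-1}]$, $D=|\sum_i(Y_i-\mu_i)|$ and $\nu=\min_c\frac1n\sum_i(Y_i-c)^2$. Each of the following fails with probability at most $2n^2e^{-\iota}$.
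\begin{enumerate}
\item[(a)] $D\le\theta\sum_iY_i+B\iota/\theta$, for a fixed $\theta\in(0,\frac12]$. For $\theta=\frac12$, this implies that each of $\sum_iY_i$ and $\sum_i\mu_i$ is at most twice the other plus $4B\iota$.
\item[(b)] $D\le2B\sqrt{n\iota}$.
\item[(c)] $D\le2\sqrt{n\nu\iota}+3B\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$, because $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Fix $c\in[0,B]$, $w\ge2B$ and a sign, and let $y_i=\pm(Y_i-c)/w$ and $\bar y_i=\E[y_i\mid\mathcal G_{i-1}]$. Then $\E[e^{y_i-y_i^2}\mid\mathcal G_{i-1}]\le1+\bar y_i\le e^{\bar y_i}$, so $\exp\sum_i(y_i-\bar y_i-y_i^2)$ has mean at most $1$. By Markov's inequality for both signs, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:basic}
D\le\frac1w\sum_i(Y_i-c)^2+w\iota .
\end{equation}
For (a), take $c=0$ and $w=B/\theta$. For (b), take $c=0$ and $w=B\sqrt{n/\iota}$ if $n\ge4\iota$, and otherwise use $D\le nB$.

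For (c), take a union bound over the $n^2$ pairs with $c\in\{B/n,2B/n,\dots,B\}$ and $w\in\{2B,3B,\dots,(n+1)B\}$. Some such $c$ is within $B/n$ of the average of the $Y_i$, so that $\sum_i(Y_i-c)^2\le n\nu+B^2$. Since $w_0=\sqrt{n\nu/\iota}\le nB$, some such $w$ lies in $[w_0,w_0+2B]$. For this pair, \eqref{eq:basic} gives $D\le2\sqrt{n\nu\iota}+B/2+2B\iota$.
\end{proof}

\section{Missing Proof in the Regret Analysis}\label{app:event}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We apply Lemma~\ref{lem:conc} along the visits to one triple, along one step, and along the episodes. The required boundedness follows from \eqref{eq:mono}. Part (a) is used with $\theta=\frac12$ unless we say otherwise.

\medskip\noindent\emph{Proof of \eqref{E1} and \eqref{E2}.} Fix $x=(s,a,h)$ and functions $g^l$, each determined at the start of episode $l$. If the $i$-th visit to $x$ occurs in episode $l$, let $\mathcal G_{i-1}$ be the history just before $s_{h+1}^l$ is drawn and let $Y_i=g^l(s_{h+1}^l)$, so that $\mu_i=P_xg^l$. If there is no $i$-th visit, let $\mathcal G_{i-1}$ be the whole history and $Y_i=0$. For the $j$-th stage, $I$ and $J$ correspond to deterministic ranges of $i$, and we need only consider those $j$ with $e_1+\dots+e_j\le K$.

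Apply (b) to $g=V$ on $J$, and apply (c) to $g=R$ on $I$ and to $g=R-V$ on $J$, all with $B=H$. As $c_1,c_2\ge2$ and $c_3\ge3$, this gives \eqref{E1}. Apply (a) on $I$ to $g=(V^*-P_xV^*)^2$ with $B=H^2$, and to $g=u$ with $B=1$. As $n\hP_Iu\le U(x)$, this gives \eqref{E2}.

\medskip\noindent\emph{Proof of \eqref{E3}.} Apply (a) with $\theta=1/(2H)$ and $B=H$ to $Y_k=f_{h+1}^k(s_{h+1}^k)$, where $\mathcal G_{k-1}$ is the history just before $s_{h+1}^k$ is drawn.

\medskip\noindent\emph{Proof of \eqref{E4}.} Let $\mathcal G_{k-1}$ be the history up to and including $s_1^k$, and let $\E_k$ denote expectation given $\mathcal G_{k-1}$. By telescoping,
\begin{equation}\label{eq:tele}
\E_k\sum_h\big(V_h^*(s_h^k)-P_{x_h^k}V_{h+1}^*\big)=V_1^*(s_1^k)\le H.
\end{equation}
The $h$-th summand equals $r(x_h^k)+\Delta(x_h^k)$. So it is non-negative, and
\[
\E_k\sum_h\Delta(x_h^k)=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k).
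\]
Next, $\E_kP_{x_h^k}(V_{h+1}^*)^2=\E_kV_{h+1}^*(s_{h+1}^k)^2$. Shifting the index, and then using \eqref{eq:tele} with $y^2-z^2\le2H(y-z)$ for $0\le z\le y\le H$, we get
\[
\E_k\sum_h\sigma^2(x_h^k)\le\E_k\sum_h\Big(V_h^*(s_h^k)^2-\big(P_{x_h^k}V_{h+1}^*\big)^2\Big)\le2H^2 .
\]
Now apply (a) to $Y_k=\sum_h\Delta(x_h^k)$ with $B=H^2$, and to $Y_k=\sum_h\sigma^2(x_h^k)$ with $B=H^3$.

\medskip
We have used Lemma~\ref{lem:conc} at most $5SAHK+2H+2\le9SAT$ times, always with $n\le T$. The total failure probability is therefore at most $18SAT^3e^{-\iota}\le p$.
\end{proof}

\end{document}
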